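# Online Adaptation of the Constant Offset without Bounded Response Times: Order-Optimal Violation Counts for Deterministic Estimators under Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geebelen et al. showed that adapting the offset of a quantile estimator online keeps the number of violations within a constant of its agreed value, provided the data are bounded. This paper replaces boundedness by a bound on the running average of an arbitrary nondecreasing function of the absolute residuals. No stochastic model is assumed. There are three results. First, for every such condition, horizon $T$ and allowance for extra pinball loss, we determine the smallest deviation of the violation count that a deterministic estimator can guarantee, up to a factor depending only on the quantile level. Second, we give one algorithm that does not know the tail and adds at most a fixed $\varepsilon$ to the average loss on every sequence. It keeps the deviation in a band of width $(1+o(1))\log_p\ln T$ under a moment of order $p>1$, and $(1+o(1))\log^*T$ under an exponential moment. Both leading constants are optimal, even among randomized estimators that respect the band almost surely and the loss allowance in expectation. Third, under a logarithmic moment of order $q$, a deterministic estimator can combine deviation $o(\sqrt T)$ with sublinear extra loss if and only if $q>1$.

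*Keywords:* QoS, SLA, Online Learning, Quantile Estimation, Heavy Tails, Online Conformal Prediction.

## 1. Introduction

A service level agreement (SLA) typically promises that a response time stays below a stated value in a fraction $\tau$ of the cases. Geebelen et al. [7] predict such a value with a kernel-based quantile estimator and correct its constant offset online. Let $v_t$ count the violations, that is, the observations among the first $t$ that exceed their prediction. For bounded data they prove that $v_t-(1-\tau)t$ stays bounded, so that $v_t/t\to1-\tau$ [7, Theorem 5]. They deduce that their second performance indicator, a binomial tail probability, tends to $0.5$ [7, Theorem 6].

Response times, however, have heavy tails. The log-logistic model used in [7] is itself unbounded. An estimator can avoid a violation by predicting a huge value, but this increases the pinball loss, which is the first performance indicator. Let $L_T$ be the loss that the offset adds to that of the base predictor. For a class $\mathcal Y$ of residual sequences, we study the problem

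$$\text{minimize}\quad \sup_{y\in\mathcal Y}\ \max_{t\le T}\,|v_t-(1-\tau)t| \tag{1a}$$

$$\text{such that}\quad L_T\le\varepsilon T\ \text{ for all } y\in\mathcal Y. \tag{1b}$$

Our classes are defined by bounds on running moments. We replace the update rule of [7] by a stack of corrections, each of which is withdrawn once the violation count has recovered. This gives the following results:

- For every moment class, every $\varepsilon>0$ and every $T$, a scalar recursion gives the value of (1) over deterministic estimators, up to a factor depending only on $\tau$ (Theorem 6).
- For fixed $\varepsilon$ and a moment of order $p>1$, the violation frequency converges at rate $\ln\ln T/T$. Under an exponential moment the rate is $\log^*T/T$. One algorithm attains both without knowing the tail, and retains the rate $1/T$ of [7] on bounded data (Corollary 1).
- The width of the band containing $v_t-(1-\tau)t$ has the optimal leading constant in these two cases. This remains true for randomized estimators that satisfy (1b) in expectation and stay in the band almost surely (Theorem 7).
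- Under a logarithmic moment of order $q>1$, both conclusions of [7] hold with sublinear extra loss. For $q\le1$, no deterministic estimator can guarantee the second conclusion at such a loss (Theorem 9).

Section 2 discusses earlier work, and Section 3 shows why the update rule has to change. Section 4 fixes the model. The algorithms are analyzed in Section 5 and the lower bounds are proved in Section 6. Section 7 evaluates the bounds for specific tails, and Section 8 lists what remains open.

## 2. Applicability & Related Work

Offset adaptation is now mostly studied as online conformal prediction. Three parts of that literature bear on problem (1).

Firstly, there are guarantees that require bounded data or permit infinite predictions. Gibbs and Candès [8] obtain a bounded deviation for arbitrary data by allowing infinite thresholds, whose pinball loss is infinite. Angelopoulos, Candès and Tibshirani [2] analyze the same update as [7] for bounded scores. They also introduce nonlinear functions of the accumulated error that may become infinite. Angelopoulos, Barber and Bates [1] bound the deviation by $(B+\eta_1)/\eta_T$ for scores in $[0,B]$ and nonincreasing learning rates $\eta_t$.

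Secondly, boundedness has been relaxed to a growth condition, for instance in [3]. The closest work is that of Liu, Dobriban and Orabona [11]. For scores in $[0,Bt^r]$ they bound the deviation by $BT^r/\eta+1$ for a constant learning rate, and by $O(\sqrt{T\ln T})$ for a parameter-free portfolio algorithm. A running moment of order $p$ implies such a growth condition with $r=1/p$. For this class, all earlier bounds we know of at extra loss $O(T)$ are polynomial in $T$. Ours is doubly logarithmic when $p>1$.

Thirdly, the cost of controlling the count has been studied. Ding, Gibbs and Tibshirani [5, Section 4.3] ask for the general trade-off between calibration and regret. Theorem 6 gives it for one quantile level, deterministic estimators and loss measured against the base predictor. Gui, Barber and Ma [9] and Liu [10] determine the cost of running constraints on i.i.d. data, in terms of conditional coverage and set size respectively. Both enforce the constraint by occasionally returning the whole label space, which (1b) excludes here.

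Several of our tools have known ancestors. Bounding the linearized loss is standard and is central to [11]. Financing larger steps from earlier gains comes from coin betting [12, 13]. Our accounting of corrections and our deterministic adversary are relatives of Doob's upcrossing argument [6]. The doubly exponential recursion resembles the layered induction of Azar et al. [4].

## 3. Motivation

### 3.1. Running Example

Let $y_t$ be the response time, or its logarithm, minus the base prediction. The offset is $d_t$, and a violation is the event $y_t>d_t$. Put $\alpha=1-\tau$ and

$$g_t=\mathbf 1\{y_t>d_t\}-\alpha\in\{\tau,-\alpha\}.$$

The rule of [7] is $d_{t+1}=d_t+\eta g_t$. (That paper skips the update at a tie $y_t=d_t$, so its theorem should be read for sequences without ties. We treat a tie as an ordinary non-violation.)

Suppose the running average of $|y_t|^p$ never exceeds 1. Start at $d_1=0$ and let the first $T/2$ residuals be zero, so that $|d_t|\le\eta$. Then let the service slow down for $K$ steps, with $y_t=d_t+\eta$. All these steps are violations, and the moment condition holds if $K(\eta(K+2))^p\le T/2$. For fixed $\eta$, the deviation can therefore be of order $T^{1/(p+1)}$.

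### 3.2. Constant vs. Growing Steps

A violation at offset $x>0$ shows that the residual exceeded $x$. The moment condition makes this rare, so a step of size $1+x^p$ is affordable. For $p=2$, consecutive violations move the offset through $0,1,3,13,183,33673$. A residual as large as the last value cannot occur in the first $10^9$ steps.

A large step must also be taken back quickly, and the stack of Section 5 does this. For heavier tails we will also leave part of each violation uncorrected and use the loss saved to enlarge the step.

## 4. QoS Considerations

### 4.1. Performance Indicators

An estimator chooses a finite offset $d_t$ from $y_1,\dots,y_{t-1}$. Our algorithms use only $g_1,\dots,g_{t-1}$. The pinball loss is $l_\tau(z)=\max\{\tau z,-\alpha z\}$, with $0<\tau<1$. Define

$$L_t=\sum_{s\le t}\big[l_\tau(y_s-d_s)-l_\tau(y_s)\big],\qquad S_t=\sum_{s\le t}g_s=v_t-\alpha t .$$

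Thus $L_t$ is the increase of the first indicator of [7] caused by the offset. Since $g_t$ is a subgradient of $l_\tau$ at $y_t-d_t$,

$$l_\tau(y_t-d_t)-l_\tau(y_t-u)\le g_t(u-d_t)\qquad\text{for all }u\in\mathbb R. \tag{2}$$

The second indicator is $PI_2(t)=Pr(\mathrm{Bin}(t,\alpha)\ge v_t)$. Convergence in the central limit theorem is uniform, so $PI_2(t)\to0.5$ if and only if $S_t=o(\sqrt t)$.

### 4.2. Tail Classes

**Definition 1.** *A tail function is a nondecreasing map $\psi:[0,\infty)\to[1,\infty]$ with $\psi(0)=1$. A sequence has $\psi$-moment at most $M$ if $\sum_{s\le t}\psi(|y_s|)\le Mt$ for all $t$. The class $\mathcal Y_\psi$ consists of the sequences with $\psi$-moment at most 2.*

The value 2 is a normalization, since $\psi-1$ can be rescaled. We write $K^*_\psi(\varepsilon,T)$ for the infimum in (1) over deterministic estimators when $\mathcal Y=\mathcal Y_\psi$.

**Definition 2.** *For $\varepsilon,\kappa>0$, the ladder is the sequence*

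$$x_0=0,\qquad x_{j+1}=x_j+(\varepsilon+\kappa x_j)\,\psi(x_j), \tag{3}$$

*stopped at the first index $k(\varepsilon,\kappa)$ at which $\kappa\psi(x_j)\ge1$. If there is no such index, $k(\varepsilon,\kappa)=\infty$. Put*

$$D_\psi(\varepsilon,T)=\inf_{\kappa>0}\{\kappa T+k(\varepsilon,\kappa)\}.$$

We have $D_\psi\ge1$, because $k\ge1$ when $\kappa<1$. The symbol $\log^*X$ denotes the number of times $\ln$ must be applied to $X$ to reach a value at most 1.

We will use one consequence of summation by parts. If $\sum_{s\le t}c_s\le Mt$ for all $t$ and $(\varepsilon_s)$ is positive and nonincreasing, then

$$\sum_{s\le t}\varepsilon_sc_s\le M\sum_{s\le t}\varepsilon_s. \tag{4}$$

## 5. Online Adaptation of the Offset

Section 5.1 describes the stack for arbitrary step sizes. Section 5.2 chooses the steps for a known tail, Section 5.3 counts them, and Section 5.4 treats an unknown tail.

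### 5.1. Stack-Based Adaptation

The algorithm keeps a counter $Z$ and a stack of layers. Each layer has a *size*, which is its contribution to the offset, and a *base*, which is the counter level at which it is withdrawn.

**Algorithm 1.** Start with $Z_0=0$ and an empty stack. For $t=1,2,\dots$:

1. Let $\sigma=\operatorname{sign}(Z_{t-1})$ and let $a_t$ be the total size of the layers. Output $d_t=\sigma a_t$ and observe $g_t$.
2. If $g_tZ_{t-1}\ge0$, the step is *outward*.
   - Choose $e_t\ge0$ and a write-off $w_t\in[0,|g_t|]$.
   - Set $Z_t=Z_{t-1}+\operatorname{sign}(g_t)(|g_t|-w_t)$.
   - If $w_t<|g_t|$, push a layer with base $|Z_{t-1}|$ and size $e_t+w_ta_t$.
3. Otherwise the step is *inward*.
   - Set $e_t=w_t=0$ and $Z_t=Z_{t-1}+g_t$.
   - Remove every layer whose base is at least $\sigma Z_t$.

Let $h_t$ be the number of layers after step $t$. From bottom to top, denote their bases by $z_i$ and their sizes by $\Delta_i$.

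**Theorem 1.** *For every sequence and all choices of $e_t,w_t$:*

*(a) $|y_t|\ge a_t$ at every outward step;*

*(b) $-\alpha(h_t+1)\le Z_t\le\tau(h_t+1)$, $\ z_i\le i$, and $|S_t-Z_t|\le\sum_{s\le t}w_s$;*

*(c) $z_i<|Z_t|$ for every layer, and*

$$-\sum_{s\le t}g_sd_s\le\sum_{s\le t}e_s-\sum_{i=1}^{h_t}\Delta_i(|Z_t|-z_i).$$

**Proof 1.** A new layer has base smaller than the new value of $|Z|$. Outward steps preserve this inequality, and inward steps remove the layers for which it would fail. Hence the bases increase from bottom to top, and layers leave from the top. The stack is empty when $Z$ is zero or has just crossed zero.

(a) If $Z_{t-1}>0$, an outward step means $y_t>a_t$. If $Z_{t-1}<0$, it means $y_t\le-a_t$. If $Z_{t-1}=0$, then $a_t=0$.

(b) Let $\gamma=\tau$ when $Z$ is positive and $\gamma=\alpha$ otherwise. We show by induction that $z_i\le i\gamma$ and $|Z|\le(h+1)\gamma$.

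A push creates layer $h+1$ with base $|Z|\le(h+1)\gamma$ and raises $|Z|$ by at most $\gamma$. (When $Z=0$, take $\gamma$ for the new sign.) An outward step without a push changes nothing. An inward step that does not cross zero lowers $|Z|$. If the lowest layer it removes is the $i$-th, the new height is $i-1$ and $|Z|\le z_i\le i\gamma$. After a crossing, the stack is empty and $|Z|<|g_t|$, which is the new value of $\gamma$. The bound on $S_t-Z_t$ follows directly from the update.

(c) Take any layer pushed at a step $b\le t$, with base $z$ and size $\Delta$. Let $\sigma$ and $\gamma$ correspond to the sign of $Z_b$. Let $r$ be the step at which the layer is removed, or $r=t$ if it is still present. The layer contributes $\sigma\Delta$ to $d_s$ exactly when $b<s\le r$. For these $s$ we have $\sigma g_s=\sigma(Z_s-Z_{s-1})+w_s$. Its contribution to $-\sum g_sd_s$ is therefore

$$\Delta\,\sigma(Z_b-Z_r)-\Delta\sum_{b<s\le r}w_s .$$

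Here $\sigma Z_b\le z+\gamma$. Inward steps have length $1-\gamma$, so a removed layer has $\sigma Z_r>z-(1-\gamma)$ and $\sigma(Z_b-Z_r)<1$. A layer still present has $\sigma(Z_b-Z_r)\le1-(|Z_t|-z)$.

Summed over all layers, the write-off terms equal $-\sum_sw_sa_s$. The sizes of all layers ever pushed sum to at most $\sum_s(e_s+w_sa_s)$. This gives (c). ∎

### 5.2. Adaptation for a Known Tail

Let $(\varepsilon_t)$ and $(\kappa_t)$ be positive and nonincreasing. At outward steps use

$$e_t=\varepsilon_t\psi(a_t),\qquad w_t=\min\{\kappa_t\psi(a_t),|g_t|\}. \tag{5}$$

If $\psi(a_t)=\infty$, nothing is pushed, so the offsets are always finite.

**Theorem 2.** *If the sequence has $\psi$-moment at most $M$, then Algorithm 1 with (5) satisfies, for all $t$,*

$$L_t\le M\sum_{s\le t}\varepsilon_s,\qquad |S_t|\le 1+k(\varepsilon_t,\kappa_t)+M\sum_{s\le t}\kappa_s .$$

**Proof 2.** By Theorem 1(a), $e_s\le\varepsilon_s\psi(|y_s|)$ and $w_s\le\kappa_s\psi(|y_s|)$. In view of (2), (4) and Theorem 1, it remains to show $h_t\le k(\varepsilon_t,\kappa_t)$.

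Put $A_0=0$ and $A_i=\Delta_1+\dots+\Delta_i$. For $i<h_t$, layer $i+1$ was pushed at a step $s\le t$ with $a_s=A_i$ and $w_s=\kappa_s\psi(A_i)<1$. Hence

$$\kappa_t\psi(A_i)<1,\qquad A_{i+1}\ge A_i+(\varepsilon_t+\kappa_tA_i)\psi(A_i).$$

By induction and monotonicity, the ladder with parameters $(\varepsilon_t,\kappa_t)$ satisfies $x_i\le A_i$ and does not stop at any $i<h_t$. ∎

### 5.3. Counting the Steps

**Theorem 3.** *(a) For $\varepsilon>0$ and $0<\kappa\le1$,*

$$I\le k(\varepsilon,\kappa)\le4I+\log_2(1/\kappa)+1,\qquad I=I(\varepsilon,\kappa)=\int_{\{x\ge0:\ \kappa\psi(x)<1\}}\frac{dx}{(\varepsilon+\kappa x)\psi(x)} .$$

*For the next two parts, let $0<\varepsilon\le1$, $X\ge e$ and $0\le A_0<\dots<A_{h-1}\le X$.*

*(b) If $A_{i+1}\ge A_i+\varepsilon(1+A_i^p)$ for all $i<h-1$, with $p>1$, then $h\le C_p/\varepsilon+\log_p\ln X$.*

*(c) If $A_{i+1}\ge A_i+\varepsilon e^{\beta A_i}$ for all $i<h-1$, with $\beta>0$, then $h\le C_\beta/\varepsilon+\log^*X$.*

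**Proof 3.** (a) Each interval $[x_j,x_{j+1}]$ contributes at most 1 to $I$. If $k$ is finite, the first $k$ intervals cover the domain of integration. Hence $I\le k$.

For $j+1<k$ the interval lies inside the domain, and

$$\varepsilon+\kappa x_{j+1}=(\varepsilon+\kappa x_j)(1+\kappa\psi(x_j))\le2(\varepsilon+\kappa x_j).$$

It therefore contributes at least $1/4$ unless $\psi(x_{j+1})>2\psi(x_j)$. Since $1\le\psi<1/\kappa$ on the domain, there are at most $\log_2(1/\kappa)$ such exceptions.

(b) The interval $[0,1)$ contains at most $1+1/\varepsilon$ terms, and $[2^m,2^{m+1})$ contains at most $1+2^{m(1-p)}/\varepsilon$. So $O(1/\varepsilon)$ terms lie below $e\,\varepsilon^{-1/(p-1)}$. For the others, $u_i=\varepsilon^{1/(p-1)}A_i$ lies in $[e,X]$ and satisfies $u_{i+1}\ge u_i^p$. There are at most $1+\log_p\ln X$ of them.

(c) The interval $[m,m+1)$ contains at most $1+e^{-\beta m}/\varepsilon$ terms. So $O(1/\varepsilon)$ terms lie below $C(1+\ln(1/\varepsilon))$. If $C=C(\beta)$ is large enough, the others have $u_i=\beta A_i/2\ge1$ and $u_{i+1}\ge(\beta\varepsilon/2)e^{2u_i}\ge e^{u_i}$. There are at most $\log^*X+O(1)$ of them. ∎

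The integral $I$ is nonincreasing in $\kappa$. Splitting the infimum in Definition 2 at any $\kappa_0\le1$ therefore gives

$$\min\{\kappa_0T,\ I(\varepsilon,\kappa_0)\}\le D_\psi(\varepsilon,T)\le\kappa_0T+4I(\varepsilon,\kappa_0)+\log_2(1/\kappa_0)+1. \tag{6}$$

### 5.4. Adaptation for an Unknown Tail

When $\psi$ is unknown, we let the step depend on how rarely the current scale has been used. Put $j_t=1+\lfloor\log_2(1+a_t)\rfloor$. At an outward step $t$, let $n_t$ be the number of outward steps $s\le t$ with $j_s=j_t$, and use

$$w_t=0,\qquad e_t=\frac{\varepsilon_t}{2}\left(1+\frac{\chi(t/n_t)}{j_t^2}\right),\qquad \chi(r)=\frac{r}{(2+\ln r)^2}. \tag{7}$$

**Theorem 4.** *Let $1\ge\varepsilon_1\ge\varepsilon_2\ge\dots>0$. For every real sequence, every $t$ and every $u\in\mathbb R$, Algorithm 1 with (7) satisfies*

$$\sum_{s\le t}\big[l_\tau(y_s-d_s)-l_\tau(y_s-u)\big]\le\sum_{s\le t}\varepsilon_s+|u|+\frac{u^2}{\varepsilon_t} \tag{8}$$

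*and $-\alpha(h_t+1)\le S_t\le\tau(h_t+1)$. Moreover:*

*(a) $h_t\le1+2x/\varepsilon_t+\#\{s\le t:|y_s|>x\}$ for every $x\ge0$;*

*(b) if the $(1+x^p)$-moment is at most $M$ and $1<p'<p$, then $h_t\le C_{p,p',M}/\varepsilon_t+\log_{p'}\ln t$ for $t\ge3$;*

*(c) if the $e^{\beta x}$-moment is at most $M$, with $\beta>0$, then $h_t\le C_{\beta,M}/\varepsilon_t+\log^*t$.*

**Proof 4.** Here $S_t=Z_t$, so the bounds on $S_t$ follow from Theorem 1(b). The function $\chi$ is nondecreasing on $[1,\infty)$, and $\int_0^t\chi(t/x)\,dx=t/2$. Grouping the outward steps by scale gives

$$\sum_{s\le t\text{ outward}}\frac{\chi(s/n_s)}{j_s^2}\le\sum_{j\ge1}\frac1{j^2}\sum_{n=1}^t\chi(t/n)\le\frac{\pi^2}{12}\,t\le t .$$

Thus $\sum_{s\le t}e_s/\varepsilon_s\le t$, and (4) gives $\sum_{s\le t}e_s\le\sum_{s\le t}\varepsilon_s$.

Put $r=(|S_t|-1)_+$. We have $\Delta_i\ge\varepsilon_t/2$, $z_i\le\min\{i,|S_t|\}$ and $h_t+1\ge|S_t|$. Therefore

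$$\sum_{i\le h_t}\Delta_i(|S_t|-z_i)\ge\frac{\varepsilon_t}2\sum_{i\ge1}(|S_t|-i)_+\ge\frac{\varepsilon_tr^2}{4}.$$

By (2) and Theorem 1(c), the left side of (8) is at most $\sum_{s\le t}\varepsilon_s+|u|(1+r)-\varepsilon_tr^2/4$. Maximizing over $r$ proves (8).

Let $A_0,\dots,A_{h_t-1}$ be the partial sums from Proof 2. They are at least $\varepsilon_t/2$ apart, and they belong to distinct steps $s$ with $|y_s|\ge A_i$. This proves (a).

Now suppose the $\psi$-moment is at most $M$. Every step counted by $n_s$ has a residual of magnitude at least $2^{j_s-1}-1\ge(a_s-1)_+/2$. Hence

$$s/n_s\ge\max\{1,\ \psi((a_s-1)_+/2)/M\}.$$

The function $\chi$ and the factor $j_s^{-2}$ lose only logarithmic factors. For outward steps $s\le t$ we therefore have $e_s\ge c\,\varepsilon_t(1+a_s^{p'})$ in case (b), and $e_s\ge c\,\varepsilon_te^{\beta a_s/3}$ in case (c). The constant $c\in(0,1]$ depends only on the stated parameters. In both cases $A_{h_t-1}\le\max_{s\le t}|y_s|=O(t)$. Theorem 3(b) and (c) finish the proof. ∎

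Taking $u=0$ in (8), and $p'$ arbitrarily close to $p$, gives the following.

**Corollary 1.** *With constant $\varepsilon_t=\varepsilon\le1$, rule (7) has $L_t\le\varepsilon t$ on every sequence. If $|y_t|\le B$ for all $t$, then $|S_t|\le2+2B/\varepsilon$. On $\mathcal Y_\psi$, the values $S_0,\dots,S_T$ lie in a band that does not depend on the sequence, of width*

- *$(1+o(1))\log_p\ln T$ when $\psi(x)=1+x^p$ with $p>1$;*
- *$(1+o(1))\log^*T$ when $\psi(x)=e^{\beta x}$ with $\beta>0$.*

For example, take i.i.d. log-logistic response times and a bounded base predictor on the logarithmic scale. By the strong law of large numbers, the residuals almost surely have a finite $e^{\beta x}$-moment for small $\beta$. Theorem 4(c) then gives $v_t/t=1-\tau+O(\log^*t/t)$ almost surely.

## 6. Lower Bounds

### 6.1. Deterministic Estimators

The adversary uses the same ladder and the same kind of write-off as the algorithm. Put $\lambda=\lceil45/(\tau\alpha)\rceil$ and $C_\tau=14\lambda/\tau$.

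**Theorem 5.** *Let $K\ge1$, $D_\psi(\varepsilon,T)>C_\tau K$ and $t_0=\lceil T/2\rceil$. For every deterministic estimator and all $y_1,\dots,y_{t_0}$, there are $y_{t_0+1},\dots,y_T\ge0$ with $\sum_{t_0<t\le T}(\psi(y_t)-1)\le T/3$ for which*

$$\max_{t_0\le t\le T}|S_t|>K\qquad\text{or}\qquad L_T-L_{t_0}\ge2\varepsilon T .$$

**Proof 5.** Put $\kappa=\lambda K/T$ and $\rho=\tau/4$. The hypothesis gives $k(\varepsilon,\kappa)>13\lambda K/\tau$. In particular $\kappa<1$, so $K<T/\lambda$. Using the ladder (3), define

$$\varphi(u)=x_{\lambda\lfloor u/\rho\rfloor}\quad(0\le u\le3K),\qquad\varphi(u)=0\quad(u<0),\qquad\Phi(u)=\int_0^u\varphi .$$

The indices used are at most $12\lambda K/\tau$, so $\kappa\psi(\varphi(u))<1$.

*The strategy.* The adversary keeps a total write-off $W$, equal to 0 at time $t_0$, and the position $U=S+2K-W$. It stops as soon as $|S|>K$ or $U\le0$, and plays zeros afterwards. Until then $0<U\le3K$. It computes $\theta=\varphi(U)$ and the estimator's next offset $d_t$, and plays as follows.

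- If $d_t\ge\theta$, it plays $y_t=0$. There is no violation, and $L$ increases by $\alpha d_t\ge\alpha\theta$.
- If $d_t<\theta$, it plays $y_t=\theta$ and adds $w=\rho\kappa\psi(\theta)<\rho$ to $W$. This is a violation, and $L$ changes by $-\tau d_t\ge-\tau\theta$.

*The moment condition.* Call $\psi(y_t)\ge1$ the cost of a step. Consider a time at which the strategy has not stopped, after $V$ violations and $N$ other steps. Then $W<3K$, so the violations have cost $W/(\rho\kappa)<12T/(\tau\lambda)$ in total. This also bounds $V$. Furthermore,

$$\alpha N=\tau V-(S-S_{t_0})\le\tau V+2K<14T/\lambda .$$

The cost so far is thus at most $14T/(\tau\alpha\lambda)$, and the next step costs less than $1/\kappa\le T/\lambda$. The total never exceeds $15T/(\tau\alpha\lambda)\le T/3\le T-t_0$. This proves the moment bound and shows that the strategy stops by time $T$.

*The loss.* Assume $|S_t|\le K$ throughout, so that $U\le3K$ throughout. At a non-violation, $U$ falls by $\alpha$ and $\Phi(U)$ falls by at most $\alpha\theta$. So $L+\Phi(U)$ does not decrease.

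At a violation, $U$ rises by $\tau-w>3\rho$. Beyond the first $\rho$ of this rise, $\varphi$ is at least $\lambda$ ladder steps above $\theta$. The ladder increments are nondecreasing, so there $\varphi\ge\theta+\lambda(\varepsilon+\kappa\theta)\psi(\theta)$. Hence $L+\Phi(U)$ increases by at least

$$-\tau\theta+(\tau-w)\theta+2\rho\lambda(\varepsilon+\kappa\theta)\psi(\theta)=-w\theta+2\lambda w\Big(\frac\varepsilon\kappa+\theta\Big)\ge\frac{2\lambda\varepsilon}{\kappa}\,w .$$

At the stop, $U\le0$. Therefore $\Phi(U)=0$ and $W\ge S+2K\ge K$. Since $\Phi$ was initially nonnegative, $L$ has increased by at least $2\lambda\varepsilon K/\kappa=2\varepsilon T$. The remaining zero residuals cannot decrease $L$. ∎

We can now solve problem (1).

**Theorem 6.** *There is $c_\tau>0$ such that for every tail function $\psi$, every $\varepsilon>0$ and every $T\ge1$,*

$$c_\tau\,D_\psi(\varepsilon,T)\le K^*_\psi(\varepsilon,T)\le3\,D_\psi(\varepsilon,T).$$

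**Proof 6.** By monotonicity, two steps of the ladder with parameter $\varepsilon/2$ go at least as far as one step with parameter $\varepsilon$. So $k(\varepsilon/2,\kappa)\le2k(\varepsilon,\kappa)$. Theorem 2 with $M=2$, $\varepsilon_t=\varepsilon/2$ and $\kappa_t=\kappa$ gives (1b) and $|S_t|\le1+2k(\varepsilon,\kappa)+2\kappa T$ for $t\le T$. Taking the infimum over $\kappa$ and using $D_\psi\ge1$ proves the upper bound.

Conversely, let a deterministic estimator satisfy (1b) with value $K_0$ in (1a), and put $K=\max\{K_0,1\}$. If $D_\psi>C_\tau K$, apply Theorem 5 after $t_0$ zeros. The resulting sequence, continued by zeros, lies in $\mathcal Y_\psi$ and contradicts one of the two guarantees. Finally $K_0\ge|S_1|\ge\min\{\tau,\alpha\}$, so we may take $c_\tau=\min\{\tau,\alpha\}/C_\tau$. ∎

### 6.2. Randomized Estimators

The next result shows that the widths in Corollary 1 are asymptotically exact. It uses only sequences fixed in advance.

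**Theorem 7.** *Fix $\tau$ and $\varepsilon>0$. Suppose a possibly randomized estimator satisfies, for every sequence in $\mathcal Y_\psi$, both $E(L_T)\le\varepsilon T$ and, almost surely, $-K_-\le S_t\le K_+$ for $0\le t\le T$. Then, as $T\to\infty$,*

- *$K_-+K_+\ge(1-o(1))\log_p\ln T$ when $\psi(x)=1+x^p$ with $p>1$;*
- *$K_-+K_+\ge(1-o(1))\log^*T$ when $\psi(x)=e^{\beta x}$ with $\beta>0$.*

**Proof 7.** Let $\mu=\min\{\tau,\alpha\}$. For an integer $m\ge1$ define

$$\Lambda=50\,m\varepsilon(2/\mu)^{m+1},\qquad\xi_0=0,\quad\xi_j=\Lambda\psi(\xi_{j-1}),\qquad\pi_j=\frac{(\mu/2)^j}{\psi(\xi_j)} .$$

The $\xi_j$ are nondecreasing, so $\pi_j\le(\mu/2)\pi_{j-1}$. We first prove that

$$4m\,\psi(\xi_m)\le T\quad\text{implies}\quad K_-+K_+\ge m. \tag{9}$$

*A random sequence.* Divide the last $nm$ of the $T$ steps into $n=\lfloor T/(2m)\rfloor\ge T/(4m)$ blocks of length $m$. For each block, independently draw a uniform sign $\sigma$ and an independent length $J\in\{0,\dots,m\}$ with $Pr(J\ge j)=\pi_j$. Call a block *active* if the sum of $\psi(|y_t|)-1$ over earlier steps is at most $T/4$. An active block begins with $\sigma\xi_1,\dots,\sigma\xi_J$. All other residuals are zero.

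The sum of $\psi(|y_t|)-1$ is at most $T/2$ and arises only at times $t>T/2$. Hence every outcome lies in $\mathcal Y_\psi$. Each block contributes at most $\sum_{j\ge1}(\mu/2)^j\le1/3$ to this sum in expectation, so its total expectation is at most $T/6$. By Markov's inequality, each block is active with probability at least $1/3$.

*Large offsets are costly.* Each $d_t$ is integrable, because the extra loss at step $t$ is at least $\mu|d_t|-2|y_t|$ and there are finitely many possible sequences. Given the past and the estimator's random seed, $y_t\ne0$ has probability at most $\mu/2$. The extra loss is at least $\mu|d_t|$ when $y_t=0$, and at least $-|d_t|$ otherwise. Its conditional expectation is therefore at least $\mu|d_t|/4$, which gives

$$\sum_{t\le T}E|d_t|\le4\varepsilon T/\mu .$$

Let $d_{b,j}^\sigma$ be the offset that would be issued at position $j$ of block $b$ if that block began with $\sigma\xi_1,\dots,\sigma\xi_{j-1}$. It depends only on the seed and the earlier blocks. In an active block it is actually issued whenever the sign is $\sigma$ and $J\ge j-1$. This is an independent event of probability $\pi_{j-1}/2$. Since $\pi_{j-1}\xi_j=(\mu/2)^{j-1}\Lambda\ge100m\varepsilon/\mu$,

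$$\sum_{b,\sigma,j}Pr\big(b\text{ active},\ |d_{b,j}^\sigma|\ge\xi_j\big)\le\frac{4\varepsilon T/\mu}{50m\varepsilon/\mu}<\frac{T}{12m}\le\frac n3 .$$

Consequently, with positive probability, some block $b$ is active and has $|d_{b,j}^\sigma|<\xi_j$ for both signs and all $j$.

*Two continuations.* Fix such earlier blocks and such a seed, avoiding the null sets on which the band fails for one of the finitely many sequences. The continuation $\xi_1,\dots,\xi_m$ causes $m$ violations and raises $S$ by $\tau m$. The continuation $-\xi_1,\dots,-\xi_m$ causes none and lowers $S$ by $\alpha m$. Both start at the same value and end in the band, which proves (9).

*Choice of $m$.* Fix $\delta\in(0,1)$. For large $m$ we have $0\le\ln\Lambda=O(m)$. If $\psi=1+x^p$, then $\xi_j\le2\Lambda\xi_{j-1}^p$ for $j\ge2$, so $\ln\xi_m=O(mp^m)$. Thus (9) applies with $m=\lfloor(1-\delta)\log_p\ln T\rfloor$ for large $T$.

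If $\psi=e^{\beta x}$, put $u_0=\max\{1,2\ln(2\beta\Lambda)\}=O(m)$ and $u_j=e^{u_{j-1}}$. Induction gives $2\beta\xi_j\le u_j$, so $4m\psi(\xi_m)\le u_{m+1}$ for large $m$. Since $\log^*u_{m+1}=m+o(m)$, (9) applies with $m=\lfloor(1-\delta)\log^*T\rfloor$ for large $T$. ∎

## 7. Evaluation for Specific Tails

### 7.1. The Number of Violations

**Theorem 8.** *For large $T$, uniformly in $T^{-1/2}\le\varepsilon\le1$, the value $K^*_\psi(\varepsilon,T)$ has the order given in Table 1. The constants depend only on $\tau$ and $\psi$.*

| Residuals | $\psi(x)$ | Order of $K^*_\psi(\varepsilon,T)$ |
|---|---|---|
| Bounded by $B>0$ | $1$ on $[0,B]$, $\infty$ beyond | $1/\varepsilon$ |
| Exponential moment | $e^{\beta x}$ | $1/\varepsilon+\log^*T$ |
| Moment of order $p>1$ | $1+x^p$ | $1/\varepsilon+\ln\ln T$ |
| First moment | $1+x$ | $\varepsilon^{-1}\ln(2+\varepsilon^2T)$ |
| Moment of order $0<p<1$ | $1+x^p$ | $(T^{1-p}\varepsilon^{-p})^{1/(2-p)}$ |

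Table 1: Optimal deviation of the violation count for deterministic estimators with extra loss at most $\varepsilon T$.

**Proof 8.** We use Theorem 6 throughout. For the upper bounds in the first three rows, take $\kappa=1/T$. In the first row $k\le1+B/\varepsilon$. In the next two rows, apply Theorem 3(c) and (b) to $x_0,\dots,x_{k-1}$, all of which satisfy $\psi(x_j)<T$.

For the lower bounds in these rows, $\psi$ is bounded by some constant $c$ on an interval $[0,x^\circ]$ with $x^\circ>0$. Take $\kappa_0=\varepsilon/(2c)$ in (6). Both $\kappa_0T$ and $I(\varepsilon,\kappa_0)$ are at least of order $1/\varepsilon$. The terms $\log^*T$ and $\ln\ln T$ follow from Theorem 7 with allowance 1.

In the last two rows, choose $\kappa_0$ so that $\kappa_0T$ equals the table entry, and put $b=\varepsilon/\kappa_0$. Then $b=\varepsilon^2T/\ln(2+\varepsilon^2T)$ for $p=1$, and $b=(\varepsilon^2T)^{1/(2-p)}$ for $p<1$. In both cases $1/2\le b\le1/\kappa_0$ and $1/T\le\kappa_0=O(T^{-1/2})$. For large $T$, the domain of

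$$I(\varepsilon,\kappa_0)=\frac1{\kappa_0}\int_{\{1+x^p<1/\kappa_0\}}\frac{dx}{(b+x)(1+x^p)}$$

therefore contains $[0,b/2]$. The integrals over $[0,b/2]$ and over $[0,\infty)$ have the same order. This order is $b^{-1}\ln(2+b)$ for $p=1$ and $b^{-p}$ for $p<1$. Substituting shows that $I(\varepsilon,\kappa_0)$ has order $\kappa_0T$. Both table entries are at least of order $\ln T$, so (6) completes the proof. ∎

### 7.2. Performance Indicator II

Convergence of $PI_2$ survives under tails heavier than any power law.

**Theorem 9.** *(a) If $\int_1^\infty dx/(x\psi(x))<\infty$, the parameters in (5) can be chosen so that every sequence with a finite $\psi$-moment has $L_t\le O(t^{3/4})$, $v_t/t\to1-\tau$ and $PI_2(t)\to0.5$. This includes $\psi(x)=1+\ln^q(1+x)$ with $q>1$.*

*(b) Let $\psi(x)=1+\ln^q(1+x)$ with $0<q\le1$. For every deterministic estimator there is a sequence in $\mathcal Y_\psi$ on which $\limsup L_t/t=\infty$ or $PI_2(t)\not\to0.5$.*

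**Proof 9.** (a) By dominated convergence, $H(b)=\int_0^\infty dx/((b+x)\psi(x))$ decreases to 0 as $b\to\infty$. Put

$$\delta_t=\min\Big\{1,\max\big\{t^{-1/4},\sqrt{H(t^{1/4})}\big\}\Big\},\qquad\varepsilon_t=t^{-1/4},\qquad\kappa_t=\delta_t/\sqrt t .$$

These sequences are nonincreasing, $\delta_t\to0$ and $\varepsilon_t/\kappa_t\ge t^{1/4}$. For large $t$ we get $I(\varepsilon_t,\kappa_t)\le H(t^{1/4})/\kappa_t\le\delta_t\sqrt t$. Theorem 3(a) then gives $k(\varepsilon_t,\kappa_t)=o(\sqrt t)$. Also $\sum_{s\le t}\kappa_s=o(\sqrt t)$. Theorem 2 yields the loss bound and $S_t=o(\sqrt t)$.

(b) By Jensen's inequality, the class for $q=1$ is contained in the class for any $q<1$. We may therefore take $q=1$. Fix $\varepsilon$ and put $\kappa_0=(C_\tau+1)/\sqrt T$. Restricting the integral to $x\ge\varepsilon/\kappa_0$ gives, for large $T$,

$$I(\varepsilon,\kappa_0)\ge\frac1{2\kappa_0}\Big[\ln\frac1{\kappa_0}-\ln\big(1+\ln(1+\varepsilon/\kappa_0)\big)\Big].$$

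The right side has order $\sqrt T\ln T$. By (6), $D_\psi(\varepsilon,T)>C_\tau\sqrt T$ for all large $T$.

We build the sequence in stages, starting from $T_0=0$. Choose $T_n\ge\max\{4T_{n-1},|L_{T_{n-1}}|\}$ so large that Theorem 5 applies with $\varepsilon=n$, $T=T_n$ and $K=\sqrt{T_n}$. Append zeros up to time $\lceil T_n/2\rceil$, followed by the continuation from that theorem.

Through stage $n$, the sum of $\psi(|y_t|)-1$ is at most $(T_1+\dots+T_n)/3\le4T_n/9$. The contribution of stage $n$ arises only after time $T_n/2$, so the sequence lies in $\mathcal Y_\psi$.

For each $n$, either $|S_t|>\sqrt t$ for some $t\in[T_n/2,T_n]$, or $L_{T_n}\ge(2n-1)T_n$. One of these alternatives occurs infinitely often. ∎

## 8. Conclusion & Future Work

The convergence guarantee of [7] extends far beyond bounded response times once the constant step is replaced by a stack of growing steps. For deterministic estimators, the ladder (3) determines the optimal balance between the violation count and the pinball loss in every moment class, up to a factor depending on $\tau$. With a fixed loss allowance and a moment of order $p>1$, dropping boundedness costs a factor of order $\ln\ln T$ in the convergence rate. This rate is attainable without knowing $p$.

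Several questions remain. For randomized estimators we proved optimality only in the two fixed-allowance cases of Theorem 7. For $p\le1$, our optimal bounds use knowledge of the tail function. Finally, as in the analysis of [7], we assumed that each violation indicator is known before the next prediction. A slow service reports late, so it would be useful to treat delays that grow with the response time.
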